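# Short-term Synaptic Depression Limits Exact Retrieval in Purely Excitatory Networks to $N^{f+O(f^2)}$ Random Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Short-term synaptic depression has been reported to enlarge the basins of attraction of an associative memory at no cost in storage capacity. The weights used there take both signs, although the neurons are excitatory. We ask how much of this benefit any learning rule can provide when the weights are nonnegative. We consider $N\to\infty$ binary neurons with a common positive threshold. Random patterns with a fixed firing rate $f$ are stored as exact fixed points, and cues are presented to rested synapses. Without inhibition, static synapses can retrieve $N^{1-o(1)}$ patterns from any fixed positive overlap. At any fixed depression level $\gamma>0$, at most $O(N^f\ln N)$ patterns can be retrieved, whatever transient is allowed. We construct a network that retrieves at least $N^{f/(1+2f)-o(1)}$ patterns. Between $\ln^3N$ patterns and this number, the best possible critical overlap is exactly $\gamma/(1+\gamma)$, so stronger depression shrinks the optimal basins. With non-depressing global inhibition, the capacity is $O(\sqrt N\ln N)$ for almost every inhibitory strength. For $f<1/2$ and a one-parameter family of synapses, one tuned strength restores the capacity $N^{1-o(1)}$.

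## 1 Introduction

A cortical synapse weakens when it is used repeatedly, and it recovers during silence. This short-term depression acts as a gain control on the presynaptic signal (Abbott et al., 1997; Tsodyks and Markram, 1997). In a recurrent circuit, a cue therefore meets stronger synapses than those which later sustain the memory.

The effect of this change has been studied with Hebbian weights. Bibitchkov et al. (2002) and Torres et al. (2002) reported a loss of storage capacity. Matsumoto et al. (2005) observed that dividing the threshold by $1+\gamma$ restores the fixed points of the static network. With this threshold, their simulations showed enlarged basins of attraction and a cooperation between depression and inhibition. Later works added facilitation (Mejias and Torres, 2009) and thermal noise (Otsubo et al., 2011). All of these works use a fixed learning rule with weights of both signs.

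An excitatory neuron, however, cannot make a negative synapse. With static synapses this costs only a constant factor in the number of fixed points (Amit et al., 1989), and one can add a uniform background to the weights and cancel it by inhibition. In the model of Matsumoto et al. the excitatory synapses depress and the inhibitory pathway does not, so this cancellation fails.

The closest earlier result on this point is that of Rubin et al. (2017). Using the replica method, they showed that a heavily loaded neuron without balancing inhibition has a margin of only order $N^{-1/2}$ relative to its threshold. This suggests that a fixed change of gain disturbs a stored pattern at the first step. It does not tell whether the network can later return to the pattern. We find that it can, and that the number of patterns for which it can is governed by the firing rate.

We optimize over all nonnegative weights and allow transients of any length. Every neuron takes part in the random patterns, storage is exact, and the cue arrives at rested synapses. In this setting, specified in section 2, the largest number of patterns that can all be retrieved is as follows.

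| Synapses | Inhibition and other conditions | Number of patterns |
|---|---|---|
| static | none | at least $N/\ln^5N$ |
| depressing | none | at most $CN^{1/\lceil1/f\rceil}\ln N$ |
| depressing | none; cue overlap above $\gamma/(1+\gamma)$ | at least $N^{1/(\lfloor1/f\rfloor+2)}/\ln^3N$ |
| depressing | none; symmetric weights, $f<1/2$ | fewer than $\ln^3N$ |
| depressing | almost every strength | at most $C\sqrt N\ln N$ |
| depressing | tuned strength; $U=1-1/\tau$, $f<1/2$ | at least $N/\ln^5N$ |

The second and third rows are the main result. At the firing rate $f=0.1$ used by Matsumoto et al., a purely excitatory network needs between $p^{10-o(1)}$ and $p^{12+o(1)}$ neurons to retrieve $p$ patterns. Without depression, $p^{1+o(1)}$ neurons suffice.

The paper has seven sections. Section 2 defines the model, and section 3 describes the weights that can store random patterns. Section 4 bounds the capacity. Section 5 determines the optimal basins and constructs the network that attains them. Section 6 treats strong inhibition, and section 7 discusses the scope of the results. Three lemmas are proved in the appendix.

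## 2 Model

We use the dynamics of Matsumoto et al. (2005). Neuron $i$ has a state $s_i(t)\in\{0,1\}$ and a resource variable $x_i(t)$, updated synchronously by

$$s_i(t+1)=\Theta\Big(\sum_{j\ne i}W_{ij}x_j(t)s_j(t)-g\big(\bar s(t)-f\big)-\hat\theta\Big),\tag{1}$$

$$x_j(t+1)=x_j(t)+\frac{1-x_j(t)}{\tau}-Ux_j(t)s_j(t).\tag{2}$$

Here $\bar s=N^{-1}\sum_js_j$, and $\Theta(u)$ is $1$ for $u\ge0$ and $0$ otherwise. The parameters $0<f<1$, $\hat\theta>0$, $g\ge0$, $\tau\ge1$ and $0\le U\le1-1/\tau$ are fixed as $N\to\infty$. Put

$$\gamma=\tau U,\qquad x_*=\frac1{1+\gamma},\qquad\lambda=1-\frac1\tau-U.$$

The synapses start at rest, $x_j(0)=1$. Then $x_*\le x_j(t)\le1$ at all times, and each spike multiplies $x_j-x_*$ by $\lambda\in[0,1)$.

The bits $\xi_i^\mu$ of the $p$ memory patterns are independent and equal $1$ with probability $f$. The weights satisfy

$$W_{ij}\ge0,\qquad W_{ii}=0,$$

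and are otherwise an arbitrary, possibly randomized, function of the patterns. We say that $W$ *stores* $\xi^\mu$ if the state $s=\xi^\mu$, $x_j=1/(1+\gamma\xi_j^\mu)$ is a fixed point. We consider only weights that store all $p$ patterns.

After the weights are chosen, one cue is drawn for each pattern. Each bit $s_j^\mu(0)$ independently copies $\xi_j^\mu$ with probability $m\in(0,1]$. Otherwise it is a new bit, equal to $1$ with probability $f$. The cue has expected firing rate $f$ and expected overlap $m$, and for $m=1$ it is the pattern itself. Let $s^\mu(t)$ be the resulting run. The pattern is *retrieved* if $s^\mu(t)=\xi^\mu$ for all sufficiently large $t$. We write $Q$ for the number of retrieved patterns.

Multiplying $W$, $g$ and $\hat\theta$ by a common positive factor does not change the dynamics. In all proofs we use the units

$$\hat\theta=fx_*,\qquad g=G,\tag{3}$$

so that $G=fx_*g/\hat\theta$ in the original units. For $G=0$, storage then means $\xi_i^\mu=\Theta(\sum_jW_{ij}\xi_j^\mu-f)$, whatever the value of $\gamma$. This is the threshold rescaling of Matsumoto et al.

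We write $\ell=\ln N$. Positive constants $c,C$ depend only on fixed parameters and may change between lines. "W.h.p." means with probability tending to one. In an impossibility result, it means that the probability that $W$ stores the patterns and violates the conclusion tends to zero, for every learning rule.

## 3 Internal Potentials at a Steady State

We first describe what storage forces on the weights. Let $W_i$ be the $i$-th row of $W$, and define

$$W_i(H)=\sum_{j\in H}W_{ij},\qquad R_i=\sum_jW_{ij},\qquad u_i^\mu=W_i\cdot\xi^\mu-f.$$

The set of neurons with a large margin in pattern $\mu$ is $E_\mu(\delta)=\{i:|u_i^\mu|>\delta\}$.

**Lemma 1.** *Let $\ell^3\le p\le N$ and fix $\delta>0$. W.h.p., every nonnegative matrix that stores the patterns has the following properties for all $i$.*

*(a) $|R_i-1|\le C\sqrt{\ell/p}$ and $\|W_i\|_2\le C\sqrt{\ell/p}$.*

*(b) $i\in E_\mu(\delta)$ for at most $C\ell$ patterns $\mu$.*

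This is a rigorous form, valid for every solution, of the small-margin phenomenon of Rubin et al. (2017). The Cauchy–Schwarz inequality and summation over $i$ give

$$W_i(H)\le C\sqrt{|H|\ell/p},\qquad\sum_\mu|E_\mu(\delta)|\le CN\ell.\tag{4}$$

Lemma 1 also determines the first step of each run. Since $\|W_i\|_2^2\le C\ell^{-2}$, Hoeffding's inequality shows that $W_i\cdot s^\mu(0)$ is within $\ell^{-1/4}$ of its mean, except with probability $2e^{-c\ell^{3/2}}$. Hence w.h.p., uniformly in $i$ and $\mu$,

$$W_i\cdot s^\mu(0)=f+mu_i^\mu+o(1),\qquad\bar s^\mu(0)=f+o(1),\tag{5}$$

$$s_i^\mu(1)=\Theta\big(f(1-x_*)+mu_i^\mu+o(1)\big).\tag{6}$$

For $\gamma>0$, put $\delta_0=f(1-x_*)/2$. By equation (6), *every neuron outside $E_\mu(\delta_0)$ fires at time $1$.*

Next we describe what can be built. The following lemma lets a neuron store its bits using a prescribed group of presynaptic neurons.

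**Lemma 2.** *Fix an integer $K$ and let $p\le N$. Let $B$ be a deterministic set of $n\ge p\ell^5/2$ neurons, and let $i\notin B$. Let $A$ be a set of at most $K$ patterns, and let $\sigma\in\{0,1\}^A$. Except with probability $e^{-c\ell^2}$, there is a probability vector $w$ with $\max_jw_j\le C/n$, supported on*

$$\{j\in B:\xi_j^a=\sigma_a\text{ for all }a\in A\},$$

*such that*

$$(2\xi_i^\mu-1)(w\cdot\xi^\mu-f)\ge\varepsilon:=\frac{c}{\ell\sqrt p}\qquad\text{for all }\mu\notin A.$$

We call $w$ a *connection to $i$ from $B$ of type $\sigma$*. It is given by a clipped Hebbian rule.

**Proposition 1.** *Let $g=0$ and $p\le N/\ell^5$. W.h.p. there are nonnegative weights that store all patterns, for every $\gamma$ in the units (3). If $\gamma=0$, then for any fixed $m>0$ they w.h.p. retrieve all patterns in one step.*

*Proof.* Let $W_i$ be a connection from all the other neurons, with $A=\emptyset$. These weights store the patterns with margin $\varepsilon$. By Hoeffding's inequality, w.h.p. $W_i\cdot s^\mu(0)=f+mu_i^\mu+O(\ell/\sqrt N)$ for all $i$ and $\mu$. Since $\ell/\sqrt N=o(\varepsilon)$, we have $s^\mu(1)=\xi^\mu$ when $x_*=1$. ∎

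Thus an almost linear number of fixed points is available with or without depression. From now on we assume $\gamma>0$ and ask how many of them can be reached.

## 4 Storage Capacity

In this section the inhibition is absent or weak, $0\le g<\hat\theta/f$. This is the range in which the silent state is a fixed point. Define

$$\phi=f+(1-f)\frac{gf}{\hat\theta}<1,\qquad k=\lceil1/\phi\rceil-1.$$

Then $k\ge1$ and $k\phi<1$. Without inhibition, $\phi=f$.

The effective threshold $fx_*+G(\bar s-f)$ never exceeds $x_*\phi$, and $x_j\ge x_*$. Therefore

$$W_i\cdot s(t)\ge\phi\quad\Longrightarrow\quad s_i(t+1)=1.\tag{7}$$

A neuron can be silent only if less than a weight $\phi$ of its inputs was active. We apply this fact to $k$ runs at once.

**Theorem 1.** *Let $\gamma>0$, $0\le g<\hat\theta/f$, $\ell^3\le p\le N$ and $0<m\le1$. For all nonnegative weights that store the patterns, w.h.p.*

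$$Q\le C\ell\,(N\ell/p)^{1/k}.$$

*In particular, retrieval of all patterns requires $p\le CN^{1/\lceil1/\phi\rceil}\ln N$. For $g=0$ this is at most $CN^f\ln N$.*

*Proof.* Let $T$ be a set of $k$ retrieved patterns. Let $H_T(t)$ be the set of neurons that are silent at time $t$ in all $k$ runs. Each pattern has firing rate $f+o(1)<1/k$, so $H_T(t)$ is nonempty for large $t$.

Suppose that $i\in H_T(t+1)$. By (7), $W_i\cdot s^\mu(t)<\phi$ for each $\mu\in T$. Hence

$$W_i\big(H_T(t)\big)\ge R_i-k\phi\ge\frac{1-k\phi}2.$$

By (4), this implies $|H_T(t)|\ge cp/\ell$. Going backward in time, we obtain $|H_T(1)|\ge cp/\ell$.

A neuron in $H_T(1)$ belongs to $E_\mu(\delta_0)$ for all $\mu\in T$. By Lemma 1(b), one neuron can do this for at most $(C\ell)^k$ sets $T$. Counting the pairs $(i,T)$ gives

$$\binom Qk\frac{cp}{\ell}\le N(C\ell)^k,$$

which proves the first bound. Setting $Q=p$ gives the second. ∎

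The restriction $p\le N$ is harmless for the second bound, because patterns can be discarded. At an extensive load $p=\alpha N$, the first bound says that only $O(\ell^{1+1/k})$ of the stored patterns are retrieved, even from perfect cues. The proof also covers inexact retrieval of the stored patterns. It needs only that the firing rate of a run eventually stays below $1/k$.

Next we consider symmetric weights. These include the covariance rule made nonnegative by a uniform background or by clipping.

**Theorem 2.** *Under the assumptions of Theorem 1, suppose that $\phi<1/2$ and $W$ is symmetric. Then w.h.p., in all but $o(p)$ of the runs, a set of $(1-o(1))N$ neurons fires at every time $t\ge1$.*

*Proof.* By (4), $|E_\mu(\delta_0)|\le N\sqrt{\ell/p}=o(N)$ for all but $C\sqrt{p\ell}=o(p)$ patterns. Fix such a pattern and start with $B=E_\mu(\delta_0)$. As long as some $i\notin B$ has $W_i(B^c)<\phi$, move it into $B$.

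By symmetry, each move changes the total weight between $B$ and $B^c$ by

$$W_i(B^c)-W_i(B)<2\phi-R_i\le-\frac{1-2\phi}2.$$

This total weight is initially at most $2|E_\mu(\delta_0)|$, so the process stops with $|B|=o(N)$. The neurons in $B^c$ fire at time $1$. By (7), they keep one another firing forever. ∎

For sparse patterns, a polynomial capacity therefore requires asymmetric weights.

## 5 Basins of Attraction

We first bound the basins for all weights. Then we build a network that attains this bound and nearly attains the exponent of Theorem 1.

**Theorem 3.** *Under the assumptions of Theorem 1, let $m<\gamma/(1+\gamma)$. Then w.h.p., in every run, every neuron fires at all times $t\ge1$.*

*Proof.* Nonnegative weights give $u_i^\mu\ge-f$. The argument of $\Theta$ in (6) is thus at least $f(1-x_*-m)+o(1)$, which is positive. All neurons fire at time $1$. Since $R_i>\phi$, the claim follows from (7). ∎

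**Theorem 4.** *Let $\gamma>0$, $g=0$, $K=\lfloor1/f\rfloor+1$ and*

$$p\le N^{1/(K+1)}/\ln^3N.$$

*W.h.p. there are nonnegative weights that store all patterns and have the following property. For any fixed $m>\gamma/(1+\gamma)$, w.h.p. every pattern is retrieved, within $O(N^{1/(K+1)})$ steps.*

For $g=0$ and $\ln^3N\le p\le N^{1/(K+1)}/\ln^3N$, the optimal critical overlap is therefore

$$m_C=\frac{\gamma}{1+\gamma}.$$

It is $0$ for static synapses by Proposition 1, and it is $1/2$ at $\gamma=1$.

The construction follows the proof of Theorem 1 in the forward direction. Each set of $K-1$ patterns receives a block of neurons that survives the initial burst correctly. Since $1/K<f$, a neuron can tolerate the full activity of one among $K$ equally weighted input groups. This lets us enlarge the set of correctly handled patterns one element at a time. Delay lines protect the initial blocks until the correction has passed through the network.

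*Proof.* By adding unused random patterns, we may assume $p=\lfloor N^{1/(K+1)}/\ell^3\rfloor$. We index the patterns by $\Omega=\{0,\dots,p-1\}$.

**Step 1: a small family of sets.** Call a nonempty interval $\{u,\dots,v-1\}\subseteq\Omega$ a *segment* if $2^r$ divides $u$ and $v-u\le2^r$ for some $0\le r\le\lceil\log_2p\rceil$. The pair $(v,r)$ determines $u$, so there are at most $Cp\ell$ segments.

Removing the last element of a segment leaves a segment or the empty set. A segment with at least two elements splits into two segments: take the least $r$ with $v-u\le2^r$, and cut at $u+2^{r-1}$.

Let $\mathcal F$ consist of the unions of at most $K$ disjoint segments that have at least $K-1$ elements. It contains $\Omega$ and every set of size $K-1$, and $|\mathcal F|\le(Cp\ell)^K$.

If $S\in\mathcal F$ and $|S|\ge K$, split its segments until there are exactly $K$. Their last elements $a_1,\dots,a_K$ are distinct, and

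$$S\setminus\{a_r\}\in\mathcal F\qquad(r=1,\dots,K).\tag{8}$$

Fix one such choice for each $S$.

**Step 2: the weights.** Put $M=\lceil4p/(fx_*)\rceil$. Choose disjoint blocks of $n=\lceil p\ell^5\rceil$ neurons, independently of the patterns. There is one block $B_S$ for each $S\in\mathcal F$. For each set $A$ of size $K-1$, there are also $M$ delay blocks $D_{A,1},\dots,D_{A,M}$. The number of neurons used is at most

$$n\big((Cp\ell)^K+p^{K-1}M\big)\le Cp^{K+1}\ell^{K+5}\le CN\ell^{2-2K}=o(N).$$

Call $B_\Omega$ the *root*, and set $D_{A,0}=B_\Omega$. We define four kinds of rows.

1. Let $i\in B_S$ with $|S|\ge K$. Then $W_i$ is the average of $K$ connections. The $r$-th comes from $B_{S\setminus\{a_r\}}$. Its type on $\{a_1,\dots,a_K\}$ is $1$ at $a_r$, and $\xi_i^{a}$ at each other element $a$.
2. Let $i\in D_{A,r}$ with $r\ge1$. Then $W_i$ is a connection from $D_{A,r-1}$ of type $(\xi_i^a)_{a\in A}$.
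3. Let $i\in B_A$ with $|A|=K-1$. Then $W_i$ is the average of $M$ connections of type $(\xi_i^a)_{a\in A}$, one from each of $D_{A,1},\dots,D_{A,M}$.
4. Every other neuron receives a connection from the root, with no prescribed type.

A union bound over polynomially many applications of Lemma 2, including all possible types, shows that these connections exist w.h.p.

In case 1, $W_i\cdot\xi^{a_r}$ equals $1$ if $\xi_i^{a_r}=1$, and equals $1/K<f$ otherwise. In cases 2 and 3, $W_i\cdot\xi^a=\xi_i^a$ for $a\in A$. Lemma 2 covers all remaining patterns. Hence, for large $N$,

$$(2\xi_i^\mu-1)u_i^\mu\ge\varepsilon\qquad\text{for all }i,\mu.\tag{9}$$

In particular, the patterns are stored and equation (6) applies.

**Step 3: three facts about a run.** Fix $\mu$. Call neuron $i$ *correct* at time $t$ if $s_i^\mu(t)=\xi_i^\mu$. A block is correct if all its neurons are.

(F1) *A neuron with $\xi_i^\mu=1$ is correct at all times $t\ge1$.* For $t=1$ this follows from (6) and (9). For later times it follows by induction from (7) and (9).

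(F2) *If $t\ge p$ and all inputs of $i$ are correct at time $t$, then $i$ is correct at time $t+1$.* By (F1) we may assume $\xi_i^\mu=0$. The active inputs have been firing since time $1$. The potential of $i$ is therefore at most $(x_*+\lambda^{p-1})(f-\varepsilon)$. This is less than $fx_*$, because $\lambda^{p-1}=o(\varepsilon)$.

(F3) *Let $\mu\in A$ and $|A|=K-1$. The blocks $B_A,D_{A,1},\dots,D_{A,M}$ are correct at time $1$. For $t,r\ge1$, if $D_{A,r-1}$ is correct at time $t$, then $D_{A,r}$ is correct at time $t+1$.* Again only neurons with $\xi_i^\mu=0$ need attention. All inputs $j$ of such a neuron have $\xi_j^\mu=0$, so $u_i^\mu=-f$. The argument in (6) is $f(1-x_*-m)+o(1)<0$, which gives the first claim. In the second claim the potential is zero.

**Step 4: convergence.** We prove the following statement by induction on $t$:

*Every $B_A$ with $\mu\in A$ and $|A|=K-1$ is correct at times $1,\dots,t$.*

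It holds for $t=1$ by (F3). Assume it for $t$.

First we show that each $B_S$ with $\mu\in S\in\mathcal F$ is correct at all times $t'$ with $p+|S|\le t'\le t$. We use induction on $|S|$, and the case $|S|=K-1$ is the assumption. For a larger $S$, consider the $K$ input groups at time $t'-1$. If $a_r\ne\mu$, the $r$-th group is correct by induction, since $\mu\in S\setminus\{a_r\}$. If $a_r=\mu$, all its neurons have $\xi_j^\mu=1$, so it is correct by (F1). Now (F2) applies.

In particular, the root is correct at all times $2p\le t'\le t$. By (F3), the delay block $D_{A,r}$ is correct at time $t$ if $t\le r$ or if $t-r\ge2p$. At most $2p$ of the $M$ delay blocks are therefore incorrect at time $t$. A neuron of $B_A$ with $\xi_i^\mu=0$ then has potential at most $2p/M<fx_*$, and stays silent. Together with (F1), this completes the induction on $t$.

Thus the root is correct at all times $t\ge2p$. Once the inputs to the root are deleted, the connection graph is acyclic and its paths have length at most $M+p+1$. By (F2), the whole network is correct at all times $t\ge3p+M+1$. ∎

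## 6 Excitatory-Inhibitory Balanced Network

Theorem 1 covers weak inhibition. Stronger inhibition can end the initial burst, and one might expect it to rescue retrieval. We show that it usually makes the network oscillate as a whole. We then give a strength at which it does cooperate with depression.

### Generic inhibition

Consider a homogeneous population with common state $\sigma(t)$ and mean resource $y(t)$. It starts from $\sigma(1)=1$ and $y(1)=1-Uf$, and evolves by

$$\begin{aligned}\sigma(t+1)&=\Theta(\Lambda_t),\qquad\Lambda_t=\sigma(t)y(t)-G(\sigma(t)-f)-fx_*,\\y(t+1)&=1/\tau+\big(1-1/\tau-U\sigma(t)\big)y(t).\end{aligned}\tag{10}$$

**Lemma 3.** *For Lebesgue-almost every $G>x_*$, we have $\inf_{t\ge1}|\Lambda_t|>0$.*

This is a variant of the generic regularity of piecewise contractions (Nogueira et al., 2014). The appendix gives a direct proof for these maps.

**Theorem 5.** *Fix $f$, $\tau$ and $U>0$. For almost every value of $g/\hat\theta$, the following holds. Let $\ell^3\le p\le N$ and $0<m\le1$. For all nonnegative weights that store the patterns, w.h.p.*

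$$Q\le CN\ell^2/p.$$

*In particular, retrieval of all patterns requires $p\le C\sqrt N\ln N$.*

*Proof.* For $G<x_*$, this follows from Theorem 1. Let $G>x_*$ and $\Delta=\inf_t|\Lambda_t|>0$. Choose $0<\delta\le\delta_0$ with $(2+G)\delta<\Delta$, and write $E=E_\mu(\delta)$.

By (4), all but $CN\ell^2/p$ patterns satisfy $|E|\le cp/\ell$, where $c$ is chosen small enough that $W_i(E)\le\delta$ for all $i$. For these patterns we also have $|E|/N=o(1)$. We claim that in such a run $s_i(t)=\sigma(t)$ for all $i\notin E$ and all $t\ge1$.

The claim holds at time $1$ by (6). Suppose it holds up to time $t$. A neuron that has followed $\sigma$ since time $1$ has resource

$$\hat x_j(t)=y(t)-\kappa_t\big(s_j(0)-f\big)\in[0,1],$$

where $\kappa_t\in[0,1]$ does not depend on $j$. For $i\notin E$, equation (5) gives

$$\Big|\sum_jW_{ij}\hat x_j(t)-y(t)\Big|\le\delta+o(1).$$

Replacing $x_js_j$ by $\hat x_j\sigma$ for $j\in E$ changes the potential by at most $W_i(E)\le\delta$. Also, $|\bar s(t)-\sigma(t)|\le\delta$. The argument of $\Theta$ for neuron $i$ thus differs from $\Lambda_t$ by at most $(2+G)\delta+o(1)<\Delta$, uniformly in $t$. This proves the claim.

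The firing rate of such a run is always within $o(1)$ of $0$ or $1$, so its pattern is not retrieved. ∎

### Tuned inhibition

The exceptional set in Theorem 5 cannot be removed. We show this for $U=1-1/\tau$. Up to rounding, this relation holds for all three depressing synapses in Figure 6(b) of Matsumoto et al. (2005).

**Theorem 6.** *Let $f<1/2$, $\tau>1$, $U=1-1/\tau$ and $g=\tau\hat\theta/f$. Fix $m_0\in(0,1]$ and let $p\le N/\ell^5$. W.h.p. there are nonnegative weights that store all patterns and, for any fixed $m\in[m_0,1]$, w.h.p. retrieve all of them in four steps.*

The burst erases the cue from the neuronal state, but leaves its negative image in the resources. The tuned inhibition allows this image to be read. Reading a memory out of short-term synaptic variables is an idea familiar from Mongillo et al. (2008).

*Proof.* Here $x_*=1-U$ and $G=1$. A spike resets the resource to $1-U$, and a silent step multiplies $1-x_j$ by $U$. The argument of $\Theta$ in (1) is

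$$\sum_jW_{ij}x_js_j-\bar s+fU.$$

For each pattern $\nu$, label its active neurons $X$. Label the others $Y$, $Z$ or $O$ independently, so that the four labels have probabilities $f$, $fU$, $f(1-U)$ and $1-2f$. Define functions of the label by

$$a=1_X-1_{Y\cup Z},\qquad b=\frac{1_X}{f}-\frac{1_O}{1-2f},$$

$$a'=1_{X\cup Z},\qquad b'=\frac{1_Y}{fU}-\frac{1_O}{1-2f}.$$

The functions $b$ and $b'$ have mean zero. With $r=Um_0/2$ and $\epsilon=1/(2\ell\sqrt p)$, set, for $i\ne j$,

$$W_{ij}=\frac1N\Big[1+\epsilon\Big(-r+\sum_\nu\big(a_i^\nu b_j^\nu+a_i'^{\,\nu}b_j'^{\,\nu}\big)\Big)\Big].$$

By Hoeffding's inequality, w.h.p. every sum over $\nu$ has modulus at most $\ell\sqrt p$. The weights are then nonnegative.

Fix $\mu$. We show that the active sets at times $1,2,3,4$ are, in order, all neurons, $Y\cup Z$, $X\cup Z$ and $X$.

Along this proposed trajectory, $x_j$ and $s_j$ depend only on the label of $j$ in pattern $\mu$ and on its cue bit. Condition on these variables and on all labels of neuron $i$. The cross-talk from the other patterns is then $\epsilon/N$ times a sum of fewer than $Np$ independent, bounded, centered terms. It is $O(\epsilon\ell\sqrt{p/N})=o(\epsilon)$, except with probability $e^{-c\ell^2}$.

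With the same failure probability, the remaining averages over $j$ are within $O(\ell/\sqrt N)=o(\epsilon)$ of their means. Hence w.h.p., for all $i$, $\mu$ and $0\le t\le4$, the argument of $\Theta$ along the proposed trajectory is

$$fU-\mathrm E[(1-x)s]+\epsilon\big(L_i+o(1)\big),\tag{11}$$

$$L_i=a_i^\mu\,\mathrm E[bxs]+a_i'^{\,\mu}\,\mathrm E[b'xs]-r\,\mathrm E[xs].$$

At time $0$ we have $x=1$, so (11) equals $fU+o(1)$ and all neurons fire. At times $1$, $2$ and $4$ we have $\mathrm E[(1-x)s]=fU$. At time $3$ it equals $fU^2+f(1-U)U$, which is again $fU$. The leading term of (11) therefore vanishes at these four times, and the sign of $L_i$ decides the next state.

| $t$ | output $xs$ | $L_i$ | active at $t+1$ |
|---|---|---|---|
| 1 | $1-Us(0)$ | $-Um\,a_i^\mu-r(1-Uf)$ | $Y\cup Z$ |
| 2 | $(1-U)1_{Y\cup Z}$ | $(1-U)(a_i'^{\,\mu}-rf)$ | $X\cup Z$ |
| 3 | $(1-U^2)1_X+(1-U)1_Z$ | $(1-U)\big((1+U)a_i^\mu-2rf\big)$ | $X$ |
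| 4 | $(1-U)1_X$ | $(1-U)(a_i^\mu-rf)$ | $X$ |

In every row, $L_i$ is bounded away from zero. It is positive exactly on the stated set, since $0<r\le Um/2$ and $2rf<1$. The true run thus follows the proposed trajectory. The last row is also the fixed-point condition, so the pattern is stored and stays retrieved. ∎

## 7 Discussion

We have studied how far the benefit of synaptic depression extends when the synapses of excitatory neurons are required to be excitatory. The preservation of fixed points extends to every learning rule. The preservation of retrieval does not. Without inhibition, the exponent of the retrieval capacity falls from $1$ to a value between $f/(1+2f)$ and $f$. The best critical overlap rises from $0$ to $\gamma/(1+\gamma)$ in the range of Theorem 4, once $p\ge\ln^3N$. Generic global inhibition cannot raise the exponent above $1/2$, whereas the tuned example has exponent $1$.

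These results do not contradict the simulations of Matsumoto et al. (2005), whose weights take both signs. They show that those negative weights cannot simply be handed over to a non-depressing inhibitory neuron. Galarreta and Hestrin (1998) found that sustained firing depresses excitatory synapses more than inhibitory ones, and Matsumoto et al. took this as support for keeping the inhibition fixed. With nonnegative weights, this asymmetry is what causes the loss. An inhibitory pathway driven by the depressed output $\sum_jx_js_j$ would cancel a uniform background at every step, apart from a self-term.

Our bounds concern exact storage by all neurons, a common threshold, and the limit $N\to\infty$. They do not cover approximate storage, auxiliary neurons, or learned inhibitory connections. The constants have not been optimized for networks of realistic size, and the two constructions are existence proofs rather than models of cortex. We have not determined the exact exponent between $1/(\lfloor1/f\rfloor+2)$ and $1/\lceil1/f\rceil$, nor whether the exponent $1/2$ in Theorem 5 can be attained.

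## Appendix. Derivation of the Lemmas

We write $\eta_j^\mu=\xi_j^\mu-f$ and $\rho=\sqrt{\ell/p}$, and use two standard inequalities.

- **Bounded differences** (McDiarmid, 1989). Suppose a function of independent variables changes by at most $d_j$ when the $j$-th variable changes. Then it exceeds its mean by $z$ with probability at most $\exp(-2z^2/\sum_jd_j^2)$. For sums, this is Hoeffding's inequality.
- **Contraction** (Ledoux and Talagrand, 1991, Theorem 4.12). Let $e_\mu$ be independent uniform signs, and let $\varphi_\mu$ be $1$-Lipschitz with $\varphi_\mu(0)=0$. For every bounded set of vectors $z$, we have $\mathrm E\sup_z|\sum_\mu e_\mu\varphi_\mu(z_\mu)|\le2\,\mathrm E\sup_z|\sum_\mu e_\mu z_\mu|$.

### Proof of Lemma 1(a)

Fix $i$. For a vector $v=(v_0,(v_j)_{j\ne i})$, put

$$Z^\mu(v)=v_0+\sum_{j\ne i}v_j\eta_j^\mu,\qquad\psi^\mu(v)=\max\{0,(1-2\xi_i^\mu)Z^\mu(v)\}.$$

We have $\mathrm E[Z^2]\ge f(1-f)\|v\|_2^2$ and $\mathrm E[Z^4]\le C\|v\|_2^4$. Hölder's inequality gives

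$$\mathrm E|Z|\ge\frac{\mathrm E[Z^2]^{3/2}}{\mathrm E[Z^4]^{1/2}}\ge c\|v\|_2.$$

Since $\xi_i^\mu$ is independent of $Z^\mu$,

$$\mathrm E\psi^\mu(v)\ge\min(f,1-f)\,\mathrm E|Z|\ge c\|v\|_2.\tag{12}$$

Let $D$ be the supremum of $|p^{-1}\sum_\mu\psi^\mu(v)-\mathrm E\psi^\mu(v)|$ over $\|v\|_1\le1$. Set $\eta_0^\mu=1$. Symmetrization and contraction give

$$\mathrm ED\le\frac4p\,\mathrm E\max_{j\ne i}\Big|\sum_\mu e_\mu\eta_j^\mu\Big|\le4\sqrt{\frac{2\ln(2N)}p},$$

where the maximum includes $j=0$. Changing one pattern changes $D$ by at most $1/p$. Hence $D\le C\rho$ except with probability $N^{-2}$. By homogeneity, (12) and a union bound, w.h.p.

$$\frac1p\sum_\mu\psi^\mu(v)\ge c\|v\|_2-C\rho\|v\|_1\qquad\text{for all }i\text{ and all }v.\tag{13}$$

Also, w.h.p. every pattern has firing rate $\bar\xi^\mu$ within $\sqrt{\ell/N}\le\rho$ of $f$.

Now let $W$ store the patterns. Take $v_0=f(R_i-1)$ and $v_j=W_{ij}$, so that $Z^\mu(v)=u_i^\mu$. The fixed-point condition is

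$$\xi_i^\mu=\Theta\big(u_i^\mu-(G/x_*)(\bar\xi^\mu-f)\big).$$

It implies $\psi^\mu(v)\le C\rho$ for every $\mu$. Nonnegativity gives $\|v\|_1\le1+2|R_i-1|$. Equation (13) then yields

$$f|R_i-1|\le\|v\|_2\le C\rho\,(1+|R_i-1|).$$

Since $\rho\to0$, both bounds in (a) follow. ∎

### Proof of Lemma 1(b)

Put $h=\lceil4\ell/\delta^2\rceil$. Fix a set $T$ of $h$ patterns and signs $(e_\mu)_{\mu\in T}$. Call neuron $j$ *aligned* if $h^{-1}\sum_{\mu\in T}e_\mu\eta_j^\mu\ge\delta/2$.

These events are independent, and each has probability at most $e^{-\delta^2h/2}\le N^{-2}$. The probability that $2h$ neurons are aligned is therefore at most $N^{-2h}$. There are at most $(2N)^h$ choices of $T$ and the signs. So w.h.p., every choice has fewer than $2h$ aligned neurons.

Suppose that $|u_i^\mu|>\delta$ on a set $T$ of $h$ patterns. Choose $e_\mu$ to be the sign of $u_i^\mu$, and separate the aligned inputs from the others. By part (a),

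$$\delta<\frac1h\sum_{\mu\in T}e_\mu u_i^\mu\le\frac\delta2R_i+\sqrt{2h}\,\|W_i\|_2+|R_i-1|\le\frac\delta2+\frac{C\ell}{\sqrt p}.$$

This is impossible for large $N$, because $p\ge\ell^3$. ∎

### Proof of Lemma 2

Condition on all bits of neuron $i$ and on the patterns in $A$. Let $B'$ be the set of neurons in $B$ of type $\sigma$. Except with probability $e^{-cn}$, its size is $n'\ge cn$.

Put $y_\mu=2\xi_i^\mu-1$. For $j\in B'$, define

$$Y_j=\frac1{2\ell\sqrt p}\sum_{\mu\notin A}y_\mu\eta_j^\mu,$$

and let $\hat Y_j$ be $Y_j$ clipped to $[-1/2,1/2]$. Clipping occurs with probability at most $2e^{-2\ell^2}$, and $|Y_j|\le\sqrt p$. Hence, for $\mu\notin A$,

$$\mathrm E\big[(1+\hat Y_j)\,y_\mu\eta_j^\mu\big]=\frac{f(1-f)}{2\ell\sqrt p}+O\big(\sqrt p\,e^{-2\ell^2}\big).$$

The variables $(1+\hat Y_j)y_\mu\eta_j^\mu$ are bounded and independent over $j\in B'$. Except with probability $e^{-c\ell^2}$, their average is within $\ell/\sqrt{n'}$ of this mean for all $\mu\notin A$. Since $n\ge p\ell^5/2$, this error is $o(1/(\ell\sqrt p))$.

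Take $w_j$ proportional to $1+\hat Y_j$ on $B'$. The normalizing sum lies between $n'/2$ and $3n'/2$, so $w$ has the required properties. ∎

### Proof of Lemma 3

Let $G>x_*$. When $\sigma(t)=0$, we have $\Lambda_t=f(G-x_*)>0$. When $\sigma(t)=1$, we have $\Lambda_t=y(t)-d$, where $d=G(1-f)+fx_*$.

Let $y_1,y_2,\dots$ be the values of $y$ at the times when $\sigma=1$. Then $y_{j+1}=F_1(y_j)$ if $y_j\ge d$, and $y_{j+1}=F_0(y_j)$ otherwise, where

$$F_1(y)=1/\tau+\lambda y,\qquad F_0(y)=1/\tau+(1-1/\tau)F_1(y).$$

These maps send $[0,1]$ into itself and do not depend on $d$. Their slopes are at most $\beta=1-1/\tau<1$. We must show that $\inf_j|y_j-d|>0$ for almost every $d$.

Choose an integer $L$ with $2^{1/L}\beta<1$. Exclude the countably many values of $d$ that equal $y_1$, are images of $y_1$ under a finite composition of $F_0$ and $F_1$, or are fixed points of such a composition.

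Each remaining value has an open neighborhood $I'$, an interval that is disjoint from its image under every composition of length $1,\dots,L$. Choose a smaller open interval $I$ around this value, and $r>0$, so that the closed $r$-neighborhood of $I$ lies in $I'$. Cover $[0,1]$ by finitely many closed intervals $J$ of length at most $r$.

For each $J$, we bound the number of compositions that orbits starting in $J$ can follow, over all $d\in I$. If the current image of $J$ misses $I$, the next map is forced. If it meets $I$, there are at most two choices. In that case the image lies in $I'$, so the next $L$ images miss $I$. At most $2^{n/L+1}$ compositions of length $n$ can therefore occur.

Let $S_n$ be the union of the images of all the intervals $J$ under their respective compositions of length $n$. It is a closed set of measure at most $C(2^{1/L}\beta)^n$. It contains $y_j$ for every $j>n$ and every $d\in I$.

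Suppose that $d\in I$ is not excluded and that $\inf_j|y_j-d|=0$. Then $d$ is an accumulation point of the orbit, so it lies in the null set $\bigcap_nS_n$. Countably many intervals $I$ cover all values that were not excluded. This proves the lemma. ∎
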